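\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[Equitable $k$-proportional divisions]{How many cuts for an equitable and $k$-proportional division?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $n$ players, $k$-proportionality ranges from envy-freeness ($k=2$) to proportionality ($k=n$). Ch\`eze proved that, for $n\geq 5$, some pies have no equitable and $(n-1)$-proportional division with connected pieces. In other words, $n$ cuts are not always enough.

We determine, up to an absolute constant factor, how many cuts are enough. The whole cake or pie has to be allocated, and preferences are absolutely continuous probability measures. For all $2\leq k\leq n-1$, the number of cuts needed in the worst case for an equitable and $k$-proportional division is $\Theta\big(n(n-k)\big)$. For $k=n-1$ it is linear in $n$ and at least $2n-3$. For envy-free and equitable divisions it is at least $\lfloor (n+1)^2/4\rfloor-1$, although each of the two properties alone requires only $n-1$ cuts of a cake. We also extend the impossibility for connected pieces of a pie to every $n\geq 3$.

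\smallskip
\noindent\textsc{Keywords:} fair division, cake cutting, equitability, number of cuts, necklace splitting.
\end{abstract}

\maketitle

\section*{Introduction}

A good $X$ has to be shared among $n$ players. It is either a cake, $X=[0,1]$, or a pie, $X=S^1=\mathbb{R}/\mathbb{Z}$. The tastes of player $i$ are described by a probability measure $\mu_i$ on $X$. In this article, every measure is absolutely continuous with respect to the Lebesgue measure $\lambda$, so finite sets are ignored.

A \emph{division with $c$ cuts} is obtained by cutting $X$ at $c$ points and handing each of the resulting intervals to a player. Nothing is thrown away. We write $X=X_1\sqcup\ldots\sqcup X_n$, where the portion $X_i$ is the union of the intervals of player $i$. Connected portions use at most $n-1$ cuts of a cake and at most $n$ cuts of a pie. A division is called
\begin{itemize}
\item \emph{proportional} if $\mu_i(X_i)\geq 1/n$ for all $i$,
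\item \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$,
\item \emph{equitable} if $\mu_i(X_i)=\mu_j(X_j)$ for all $i,j$,
\item \emph{exact} if $\mu_i(X_j)=1/n$ for all $i,j$.
\end{itemize}
G.~Ch\`eze \cite{Cheze} linked the first two notions as follows.

\begin{Def}
For $2\leq k\leq n$, a division is \emph{$k$-proportional} if
$$k\,\mu_i(X_i)\geq\sum_{j\in J}\mu_i(X_j)$$
for every set $J$ of $k$ players and every $i\in J$.
\end{Def}

The case $k=2$ is envy-freeness and the case $k=n$ is proportionality. A connected, equitable and proportional division always exists \cite{CDP}. In contrast, Ch\`eze showed that for $n\geq5$ a pie may have no connected, equitable and $(n-1)$-proportional division \cite[Theorem 6]{Cheze}.

This obstruction disappears if we allow enough cuts. Indeed, an exact division is equitable and envy-free, and N.~Alon proved that a cake always has an exact division with at most $n(n-1)$ cuts \cite{Alon}. We therefore study the following quantity.

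\begin{Def}
We denote by $C_X(n,k)$ the least integer $c$ such that, for all probability measures $\mu_1,\ldots,\mu_n$, there is an equitable and $k$-proportional division of $X$ with at most $c$ cuts.
\end{Def}

For $n\geq 5$ and $k\leq n-1$, the two results above give
$$n+1\leq C_{S^1}(n,k)\leq n(n-1)+1.$$
Neither bound depends on $k$. Our main result closes the gap up to a constant factor, at every level of the scale.

\begin{Thm}\label{thm:main}
Let $X$ be the cake or the pie, and let $2\leq k\leq n-1$. Then
$$\frac{n(n-k)}{4}\;\leq\;\max_{k\leq m\leq n-1}\big(m(n-m+1)-1\big)\;\leq\;C_X(n,k)\;\leq\;1000\,n(n-k).$$
\end{Thm}

For $k=n-1$, the impossibility thus persists with up to $2n-4$ cuts, while $O(n)$ cuts always suffice. For $k\leq\lceil n/2\rceil$, and in particular for envy-freeness, the lower bound is $\lfloor (n+1)^2/4\rfloor-1$, which is within a factor $4$ of Alon's bound for exact divisions. The constant $1000$ has not been optimized, and our upper bound is below Alon's only when $n-k$ is a small fraction of $n$.

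Section~\ref{sec:first} collects some tools. Section~\ref{sec:lower} proves the lower bound and extends Ch\`eze's theorem to all $n\geq 3$. The upper bound is the harder part. In Section~\ref{sec:flat} we build a partition whose deviation from an exact division is spread over many coefficients. In Section~\ref{sec:upper} we turn this deviation into a surplus for the players, and we show that the surplus is large enough to give $k$-proportionality.

\medskip
\textbf{Related results:}\\
Connected envy-free divisions always exist \cite{Stromquist}, and so do connected equitable ones \cite{AD,CDP}. The two properties can be incompatible for connected portions. This was shown by S.~Brams, M.~Jones and C.~Klamler for a cake \cite{BJK}, and by J.~Barbanel, S.~Brams and W.~Stromquist for a pie \cite[Theorem 3.2]{BBS}. Ch\`eze's proof builds on the latter example. Other scales of fairness notions are studied by A.~Mehra and A.~Psomas \cite{MP}.

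The number of cuts has been studied under a different constraint, namely that all portions have the same \emph{length}. Y.~Kawase, B.~Roy and M.~A.~Sanpui \cite{KRS}, using a theorem of D.~Joji\'c, G.~Panina and R.~\v{Z}ivaljevi\'c \cite{JPZ}, show that proportionality then costs exactly $2n-2$ cuts in the worst case, and that envy-freeness costs $O(n^{1.525})$ cuts. By Theorem~\ref{thm:main}, envy-freeness with equal subjective values is more expensive. Like these authors, we use the Stromquist--Woodall theorem to reach numbers of pieces for which a topological argument is available.

\section{First properties}\label{sec:first}

We will use the monotonicity of the scale \cite[Lemma 4]{Cheze}: a $k$-proportional division is $m$-proportional for all $k\leq m\leq n$. In particular, it is proportional.

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A \emph{region} is a finite union of intervals. If the endpoints of a region have already been cut, we can lay its intervals end to end and treat it as a new cake. Each cut of this new cake costs at most one new cut of $X$. The next two known results are stated in this form. They follow from the original statements by normalizing the measures and discarding those which vanish on the region.

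\begin{Thm}[Stromquist--Woodall \cite{SW}]\label{thm:SW}
Let $\nu_1,\ldots,\nu_q$ be finite measures on a region $Y$, and let $\theta\in[0,1]$. With at most $2q$ new cuts, one can obtain a region $Z\subset Y$ such that $\nu_l(Z)=\theta\,\nu_l(Y)$ for all $l$.
\end{Thm}

\begin{Thm}[Crew--Narayanan--Spirkl \cite{CNS}]\label{thm:CNS}
Let $\nu_1,\ldots,\nu_q$ be finite measures on a region $Y$, and let $\alpha_1,\ldots,\alpha_q\geq0$ have sum at most $1$. With at most $3q$ new cuts, one can obtain disjoint regions $Z_1,\ldots,Z_q\subset Y$ such that $\nu_l(Z_l)\geq\alpha_l\,\nu_l(Y)$ for all $l$.
\end{Thm}

The bound proved in \cite{CNS} is $3q-4$ for $q\geq2$.

In an equitable division, $k$-proportionality can be expressed by lower bounds on the values of the portions. Such bounds are preserved when the portions grow. It is therefore enough to construct a suitable partial allocation.

\begin{Lem}\label{lem:complete}
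Let $U_1,\ldots,U_n$ be disjoint regions of the cake, let $Y_i\subset U_i$ be regions, and let $v\geq 0$. Suppose that
\begin{enumerate}
\item[(a)] $\mu_i(Y_i)\leq v\leq\mu_i(U_i)$ for all $i$;
\item[(b)] $\sum_{j\in R}\mu_i(Y_j)\geq1-kv$ for all $i$ and all sets $R$ of $n-k$ players.
\end{enumerate}
Then there is an equitable and $k$-proportional division which uses at most $2n$ cuts besides the endpoints of these regions.
\end{Lem}

\begin{proof}
By (a), one cut in $U_i\setminus Y_i$ gives a region $Y_i'$ with $Y_i\subset Y_i'\subset U_i$ and $\mu_i(Y'_i)=v$.

Let $L$ be the complement of $\bigcup_i Y_i'$. We divide $L$ equitably with $n-1$ cuts. This is the classical result of \cite{AD,CDP}, but we include an argument because the measures are not normalized on $L$. View $L$ as an interval. A point $t$ of the standard simplex of $\mathbb{R}^n$ cuts it into consecutive parts $L_1,\ldots,L_n$ of relative lengths $t_1,\ldots,t_n$. Let $A_i$ be the closed set of those $t$ for which $\mu_i(L_i)=\max_j\mu_j(L_j)$. Every $t$ lies in some $A_i$ with $t_i>0$: if the maximum is positive, take an index attaining it, and otherwise take any index with $t_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets $A_i$ have a common point. At this point all the $\mu_i(L_i)$ are equal.

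The division given by $X_i=Y_i'\cup L_i$ is equitable, and $\mu_i(X_i)\geq v$. If $|J|=k$ and $i\in J$, then (b) gives
\[
\sum_{j\in J}\mu_i(X_j)=1-\sum_{j\notin J}\mu_i(X_j)\leq1-\sum_{j\notin J}\mu_i(Y_j)\leq kv\leq k\,\mu_i(X_i).\qedhere
\]
\end{proof}

\section{$k$-proportionality, equitability and too few cuts}\label{sec:lower}

The impossibility results of \cite{BBS,BJK,Cheze} concern connected portions. Would a few more cuts remove the difficulty? The next theorem shows that many more may be needed. Measures with disjoint supports are the usual way to force cuts in exact divisions, see \cite{Alon}. We combine them with a group of identical players, which keeps the common value of an equitable division low.

\begin{Thm}\label{thm:lower}
Let $2\leq k\leq m\leq n-1$. On the cake and on the pie, there are measures for which every equitable and $k$-proportional division has at least $m(n-m+1)-1$ cuts.
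\end{Thm}

\begin{proof}
Choose disjoint non-empty open intervals $I_{m+1},\ldots,I_n$ inside $(0,\frac1{2n})$, and set $I=(\frac{1}{2n},1)$. For $i\leq m$ let $\mu_i=\lambda$, and for $i>m$ let $\mu_i$ be the uniform probability measure on $I_i$.

Consider an equitable and $k$-proportional division, with common value $v=\mu_i(X_i)$. It is proportional, so $v\geq 1/n$. The portions $X_1,\ldots,X_m$ have length $v$, and $X_n$ has positive length. Hence
\begin{equation}\label{eq:mv}
mv<1.
\end{equation}

Fix $i>m$. The set $\{j:\mu_i(X_j)>0\}$ contains $i$. If it had at most $m$ elements, we could include it in a set $J$ with $|J|=m$. As the division is $m$-proportional, we would get $mv\geq\sum_{j\in J}\mu_i(X_j)=1$, contrary to \eqref{eq:mv}. So at least $m+1$ portions meet $I_i$ in positive length, and $I_i$ contains at least $m$ cuts.

Finally, each of $X_1,\ldots,X_m$ has length at least $1/n$, so it meets $I$ in positive length. Thus $I$ contains at least $m-1$ cuts. The total is at least $m(n-m)+m-1$.
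\end{proof}

This proves the second inequality of Theorem~\ref{thm:main}. For the first one, note that $m(n-m+1)-1\geq m(n-m)$. If $k\geq n/2$, the choice $m=k$ gives at least $n(n-k)/2$. Otherwise, the choice $m=\lceil n/2\rceil$ gives at least $\lfloor n^2/4\rfloor\geq n(n-k)/4$.

\begin{Rem}\label{rem:positive}
Theorem~\ref{thm:lower} also holds with strictly positive densities: take the measures $(1-\varepsilon)\mu_i+\varepsilon\lambda$ with $\varepsilon>0$ small enough. Indeed, suppose that fewer cuts were enough for a sequence $\varepsilon\to0$. Along a subsequence, the list of owners of the successive intervals is constant and the cuts converge. Equitability and $k$-proportionality are closed conditions, so the limit division would contradict the proof above.
\end{Rem}

We now return to connected portions, and replace the hypothesis $n\geq5$ of \cite{Cheze} by $n\geq3$. This covers every $n$ for which $(n-1)$-proportionality is defined.

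\begin{Thm}\label{thm:connected}
For every $n\geq3$, there are measures on the pie, with strictly positive densities, for which no division with connected portions is equitable and $(n-1)$-proportional.
\end{Thm}

\begin{proof}
If $n\geq4$, then Theorem~\ref{thm:lower} and Remark~\ref{rem:positive} with $k=m=n-1$ give measures which require $2n-3>n$ cuts.

For $n=3$, we take the densities
$$f_1(x)=1+\tfrac12\cos2\pi x,\qquad f_2(x)=1-\tfrac12\cos2\pi x,\qquad f_3(x)=1+\tfrac12\cos4\pi x.$$
Suppose that a connected, equitable and envy-free division exists. Its common value $v$ is at least $1/3$, so the arc $X_3$ has length $\ell>0$.

If $\ell\geq1/2$, then $v=\mu_3(X_3)\geq1/2$, because $f_3$ has period $1/2$. But one of the other two portions has length at most $1/4$, so it is worth at most $3/8$ to its owner. This contradicts equitability. Hence $0<\ell<1/2$.

Let $z$ be the midpoint of $X_3$. Set $u=\cos2\pi z$ and $h=\frac{\sin\pi\ell}{2\pi}>0$. Integration gives
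$$\mu_1(X_3)=\ell+hu,\qquad\mu_2(X_3)=\ell-hu,\qquad\mu_3(X_3)=\ell+h\,(2u^2-1)\cos\pi\ell.$$
We have $0<\cos\pi\ell<1$, and we claim that $(2u^2-1)\cos\pi\ell<|u|$. This is clear when $2u^2-1<0$. Otherwise $u\neq0$ and $0\leq 2u^2-1\leq|u|$, which also gives the claim. Therefore
$$\max\big(\mu_1(X_3),\mu_2(X_3)\big)>\mu_3(X_3)=v.$$
So one of the first two players envies the third, a contradiction.
\end{proof}

\section{Partitions with evenly spread errors}\label{sec:flat}

From now on $X$ is the cake. An exact division may need a quadratic number of cuts. What can be achieved with fewer? We cannot make the errors small, but we can prevent any one of them from dominating the others.

\begin{Def}
The \emph{error matrix} of a partition $X=P_1\sqcup\ldots\sqcup P_n$ has coefficients $b_{ij}=\mu_i(P_j)-1/n$. Its rows sum to zero. The \emph{total error} is $B=\sum_{i,j}|b_{ij}|$. The partition is \emph{$T$-flat} if the columns also sum to zero and $|b_{ij}|\leq B/T$ for all $i,j$.
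\end{Def}

\begin{Thm}\label{thm:flat}
For all integers $n\geq 3$ and $T\geq1$, and all probability measures $\mu_1,\ldots,\mu_n$, there is a $T$-flat partition with at most $5T+11n$ cuts.
\end{Thm}

We first treat a prime number of pieces. We use the standard configuration space for necklace splitting, see \cite{Alon,Matousek}, together with the following theorem.

\begin{Thm}[Dold \cite{Dold}, see also {\cite[Section 6.2]{Matousek}}]\label{thm:dold}
Let $G$ be a non-trivial finite group. There is no continuous equivariant map from a $d$-connected $G$-space to a simplicial complex of dimension at most $d$ on which $G$ acts simplicially and freely.
\end{Thm}

The next lemma may be seen as a non-linear analogue of a classical observation of V.~Milman: every $T$-dimensional subspace of $\mathbb{R}^N$ contains a non-zero vector with at least $T$ coordinates of maximal modulus.

\begin{Lem}\label{lem:prime}
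Let $p$ be a prime, $T\geq1$ an integer, and $Y$ a region with $\mu_i(Y)=p/n$ for all $i$. With at most $T+p-1$ new cuts, $Y$ can be partitioned into regions $P_j$, $j\in\mathbb{Z}_p$, such that the numbers $b_{ij}=\mu_i(P_j)-1/n$ satisfy
$$\sum_{i=1}^n b_{ij}=0\ \text{ for all }j,\qquad\text{and}\qquad T\max_{i,j}|b_{ij}|\leq\sum_{i,j}|b_{ij}|.$$
\end{Lem}

\begin{proof}
Set $M=T+p-1$ and view $Y$ as an interval. Let $E$ be the join of $M+1$ copies of the discrete set $\mathbb{Z}_p$. This space is $(M-1)$-connected, see \cite{Matousek}. A point of $E$ consists of weights $t_0,\ldots,t_M\geq0$ with sum $1$, and of a label in $\mathbb{Z}_p$ for each non-zero weight. We cut $Y$ into consecutive intervals of relative lengths $t_0,\ldots,t_M$, and let $P_j$ be the union of those with label $j$. The $b_{ij}$ are continuous functions on $E$, and $\sum_jb_{ij}=0$. The group $\mathbb{Z}_p$ acts on $E$ by shifting the labels, which shifts the columns of $(b_{ij})$.

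Let $\tau$ be the $T$-th largest of the $np$ numbers $|b_{ij}|$, counted with multiplicity, with $\tau=0$ if $T>np$. This is a continuous invariant function on $E$, and
\begin{equation}\label{eq:tau}
T\tau\leq\sum_{i,j}|b_{ij}|.
\end{equation}
We define a continuous equivariant matrix-valued map $\psi$ on $E$ by
$$\psi_{0j}=\sum_{i=1}^nb_{ij},\qquad\psi_{ij}=(b_{ij}-\tau)^+-(-b_{ij}-\tau)^+\quad(1\leq i\leq n).$$
For $i\geq1$, the coefficient $\psi_{ij}$ is non-zero exactly when $|b_{ij}|>\tau$, and it then has the sign of $b_{ij}$. This has two consequences.
\begin{enumerate}
\item[(i)] The matrix $\psi$ has at most $p+(T-1)=M$ non-zero coefficients.
\item[(ii)] No row of $\psi$ has all its coefficients positive, or all its coefficients negative. Indeed, row $0$ of $\psi$ sums to zero, and so does each row of $(b_{ij})$.
\end{enumerate}

Let $K$ be the simplicial complex on the vertex set $\{0,\ldots,n\}\times\mathbb{Z}_p\times\{+,-\}$ whose faces are the sets of at most $M$ vertices containing no whole orbit $\{i\}\times\mathbb{Z}_p\times\{\sigma\}$. Then $\dim K\leq M-1$. The action of $\mathbb{Z}_p$ on $K$ is free: as $p$ is prime, the support of a point fixed by a non-zero element would be a union of orbits.

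Suppose that $\psi$ never vanishes. Give the weight $\psi_{ij}^+$ to the vertex $(i,j,+)$ and the weight $\psi_{ij}^-$ to the vertex $(i,j,-)$, and divide by the total weight. By (i) and (ii), we obtain a continuous equivariant map $E\to K$. This contradicts Theorem~\ref{thm:dold}.

So $\psi=0$ at some point of $E$. There, the columns of $(b_{ij})$ sum to zero and $|b_{ij}|\leq\tau$ for all $i,j$. We conclude with \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
By a theorem of T.~Tao \cite{Tao}, every odd integer greater than $1$ is a sum of at most five primes. Applying it to $n$ or to $n-1$, we write $n=p_1+\cdots+p_s$, where the summands are at most five primes and possibly one extra $1$.

At most five successive applications of Theorem~\ref{thm:SW} split the cake into regions $Y_1,\ldots,Y_s$ with $\mu_i(Y_a)=p_a/n$ for all $i$ and $a$. This uses at most $10n$ cuts. If $p_a=1$, we keep $Y_a$ as one piece, and its column in the error matrix is zero. We split each of the other regions by Lemma~\ref{lem:prime}, with at most $5T+n$ cuts altogether.

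We obtain $n$ pieces, and every column of the error matrix sums to zero. For each coefficient, $T|b_{ij}|$ is at most the sum of the absolute errors in the columns coming from the same region $Y_a$. Hence $T|b_{ij}|\leq B$.
\end{proof}

\section{$k$-proportionality, equitability and enough cuts}\label{sec:upper}

We now prove the upper bound in Theorem~\ref{thm:main}. Errors mean that the players disagree, and disagreement allows everybody to get more than $1/n$. The next two lemmas measure this gain in terms of the total error $B$.

The first lemma deals with a large total error. It is in the spirit of the partitioning inequalities of J.~Elton, T.~Hill and R.~Kertz \cite{EHK}, and it uses the minimax approach of J.~Legut \cite{Legut}.

\begin{Lem}\label{lem:large}
Let $P_1,\ldots,P_n$ be a partition into regions whose error matrix has zero column sums. Suppose that $B\geq4(n-k)$. With at most $6n$ new cuts, one can obtain disjoint regions $U_1,\ldots,U_n$ such that $\mu_i(U_i)\geq1/k$ for all $i$.
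\end{Lem}

\begin{proof}
Set $a_{ij}=\mu_i(P_j)$. Let $y$ be a probability vector and let $V=\sum_j\max_iy_ia_{ij}$. We first show that $V\geq1/k$.

Since $\sum_ja_{ij}=1$, we have $V\geq y_i$ for all $i$, and so $V>0$. The numbers $q_j=V^{-1}\max_iy_ia_{ij}$ have sum $1$, and $\min(a_{ij},q_j)\geq y_ia_{ij}/V$. Therefore
$$\sum_{i,j}|a_{ij}-q_j|=2\sum_i\Big(1-\sum_j\min(a_{ij},q_j)\Big)\leq2\Big(n-\frac1V\Big).$$
Since $\sum_ia_{ij}=1$, we also have $n|q_j-1/n|\leq\sum_i|a_{ij}-q_j|$. The triangle inequality gives
$$4(n-k)\leq B\leq2\sum_{i,j}|a_{ij}-q_j|\leq4\Big(n-\frac1V\Big).$$
Thus $V\geq1/k$ for every $y$.

Now $V$ is the maximum of $\sum_{i,j}y_ia_{ij}x_{ij}$ over the non-negative matrices $x$ with column sums $1$. By the minimax theorem, the polytope defined by
$$x_{ij}\geq0,\qquad\sum_ix_{ij}=1\ \text{ for all }j,\qquad\sum_ja_{ij}x_{ij}\geq\frac1k\ \text{ for all }i$$
is non-empty. Take a vertex $x$. There are only $2n$ constraints other than the sign constraints, so $x$ has at most $2n$ non-zero coefficients. By Theorem~\ref{thm:CNS}, we share each $P_j$ among the players with $x_{ij}>0$, so that player $i$ gets a value at least $a_{ij}x_{ij}$ from it. This uses at most $6n$ cuts in all.
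\end{proof}

The second lemma assigns whole pieces to the players.

\begin{Lem}\label{lem:perm}
Let $(b_{ij})$ be a real $n\times n$ matrix with zero row sums and zero column sums, and let $B=\sum_{i,j}|b_{ij}|$. After a permutation of the columns, the trace $S=\sum_ib_{ii}$ satisfies
$$S\geq\frac{B}{8n}\qquad\text{and}\qquad\sum_ib_{ii}^+\leq9S.$$
\end{Lem}

\begin{proof}
Let $s_{ij}=1$ if $b_{ij}>0$, and $s_{ij}=0$ otherwise. Let $\rho_i$, $\gamma_j$ and $\sigma$ be the averages of $(s_{ij})$ over row $i$, over column $j$ and over the whole matrix. The matrix
$$x_{ij}=\frac1n+\frac{s_{ij}-\rho_i-\gamma_j+\sigma}{2n}$$
is doubly stochastic, with coefficients in $[0,2/n]$. The row and column sums of $(b_{ij})$ vanish, and $\sum b_{ij}^+=\sum b_{ij}^-=B/2$. Hence
$$\sum_{i,j}x_{ij}b_{ij}=\frac1{2n}\sum_{i,j}s_{ij}b_{ij}=\frac{B}{4n},\qquad\sum_{i,j}x_{ij}b_{ij}^-\leq\frac Bn.$$
It follows that $\sum x_{ij}(b_{ij}-\frac18b_{ij}^-)\geq B/(8n)$. By the Birkhoff--von Neumann theorem, the same inequality holds for some permutation matrix in place of $x$. After permuting the columns, we get
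$$S-\frac18\sum_ib_{ii}^-\geq\frac{B}{8n}.$$
Thus $S\geq B/(8n)$, and $\sum_ib_{ii}^+=S+\sum_ib_{ii}^-\leq9S$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Set $r=n-k\geq1$. We show that $966\,rn$ cuts suffice for the cake. One more cut turns a pie into a cake, so this is enough.

If $k<n/2$, then Alon's exact division has at most $n(n-1)\leq2rn$ cuts. We therefore suppose that $k\geq n/2$.

By Theorem~\ref{thm:flat} with $T=160\,rn$, there is a $T$-flat partition $P_1,\ldots,P_n$ with at most $800\,rn+11n$ cuts. We write $a_{ij}=\mu_i(P_j)=1/n+b_{ij}$.

If $B=0$, this partition is exact and we are done. If $B\geq4r$, we apply Lemma~\ref{lem:large}, and then Lemma~\ref{lem:complete} with $Y_i=\emptyset$ and $v=1/k$. This adds at most $8n$ cuts and we are done again.

There remains the case $0<B<4r$. We number the pieces as in Lemma~\ref{lem:perm}, so that $0<B\leq8nS$. Flatness gives, for all $i,j$,
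\begin{equation}\label{eq:small}
|b_{ij}|\leq\frac{1}{40n}\qquad\text{and}\qquad|b_{ij}|\leq\frac{S}{20r}.
\end{equation}
Since $39/41>17/18$, the first bound implies
\begin{equation}\label{eq:ratio}
\frac{17}{18}\leq\frac{a_{ij}}{a_{jj}}\leq\frac{18}{17}.
\end{equation}
We are going to apply Lemma~\ref{lem:complete} with
$$v=\frac1n+\frac{S}{2n}.$$
Player $i$ starts with $P_i$. Set $e_i=(a_{ii}-v)^+$ and $d_i=(v-a_{ii})^+$. We call $i$ a \emph{donor} if $e_i>0$, and a \emph{recipient} if $d_i>0$.

\medskip
\emph{Step 1: we plan the transfers.}
We have $e_i\leq b_{ii}^+$, so
\begin{equation}\label{eq:e}
e_i\leq\frac{S}{20r}\qquad\text{and}\qquad\sum_ie_i\leq9S.
\end{equation}
Moreover, $\sum_ie_i-\sum_id_i=S/2\geq\frac1{18}\sum_ie_i$. This means that $\frac{18}{17}\sum_id_i\leq\sum_ie_i$. We can thus choose numbers $t_{ij}\geq0$, for recipients $i$ and donors $j$, such that
$$\sum_jt_{ij}=\frac{18}{17}\,d_i\qquad\text{and}\qquad\sum_it_{ij}\leq e_j.$$
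We choose them greedily, so that each transfer either meets the remaining demand of a recipient or exhausts a donor. No player is both a donor and a recipient, so at most $n$ of the $t_{ij}$ are non-zero. For a donor $j$, set $N_j=\{i:t_{ij}>0\}$. Then $\sum_j|N_j|\leq n$.

\medskip
\emph{Step 2: we trim the pieces of the donors.}
The part removed from $P_j$ must be small for every player. Controlling all $n$ measures separately would cost too many cuts, so we control sums of measures instead.

For a donor $j$, set
$$\theta_j=\frac{e_j}{a_{jj}}\in(0,1),\qquad g_j=\Big\lfloor\frac{S}{6re_j}\Big\rfloor.$$
By \eqref{eq:e}, we have $S/(6re_j)\geq3$. As $\lfloor x\rfloor\geq 3x/4$ for $x\geq 3$, we get $g_j\geq S/(8re_j)$. We split the set of all players into
$$\lceil n/g_j\rceil\leq1+\frac{8rn\,e_j}{S}$$
groups of size at most $g_j$. We apply Theorem~\ref{thm:SW} to $P_j$, with the ratio $\theta_j$, for the following measures:
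\begin{itemize}
\item $\mu_j$, and $\mu_i$ for each $i\in N_j$;
\item $\sum_{l\in G}\mu_l$ for each group $G$.
\end{itemize}
This gives a region $Z_j\subset P_j$, and we set $Y_j=P_j\setminus Z_j$. Then $\mu_j(Y_j)=a_{jj}-e_j=v$. If $j$ is not a donor, we set $Y_j=P_j$, and then $\mu_j(Y_j)=v-d_j$.

By \eqref{eq:e}, the number of cuts used in this step is at most
$$2\sum_{j\text{ donor}}\Big(2+|N_j|+\frac{8rn\,e_j}{S}\Big)\leq6n+144\,rn.$$

\medskip
\emph{Step 3: we check condition} (a).
For each donor $j$ with $N_j\neq\emptyset$, we share $Z_j$ among the players $i\in N_j$ by Theorem~\ref{thm:CNS}, with the ratios $t_{ij}/e_j$. This uses at most $3n$ cuts in all. By \eqref{eq:ratio}, a player $i\in N_j$ receives from $Z_j$ a value at least
$$\frac{t_{ij}}{e_j}\,\theta_ja_{ij}=t_{ij}\,\frac{a_{ij}}{a_{jj}}\geq\frac{17}{18}\,t_{ij}.$$
So each recipient $i$ receives at least $d_i$ in total. Let $U_i$ be the union of $Y_i$ and of the parts received by $i$, if any. These regions are disjoint, and $\mu_i(Y_i)\leq v\leq\mu_i(U_i)$ for every player $i$.

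\medskip
\emph{Step 4: we check condition} (b).
Let $j$ be a donor and let $i$ be any player. Let $G$ be the group containing $i$ in the trimming of $P_j$. By \eqref{eq:ratio},
$$\mu_i(Z_j)\leq\sum_{l\in G}\mu_l(Z_j)=e_j\sum_{l\in G}\frac{a_{lj}}{a_{jj}}\leq\frac{18}{17}\,g_je_j\leq\frac{3S}{17r}\leq\frac{S}{5r}.$$
With \eqref{eq:small}, we obtain for all players $i$ and $j$
$$\mu_i(Y_j)\geq\frac1n-\frac{S}{20r}-\frac{S}{5r}=\frac1n-\frac{S}{4r}.$$
If $|R|=r$, then, since $k\geq n/2$,
$$\sum_{j\in R}\mu_i(Y_j)\geq\frac rn-\frac S4\geq\frac rn-\frac{kS}{2n}=1-kv.$$

Lemma~\ref{lem:complete} now gives an equitable and $k$-proportional division. Its number of cuts is at most
\[
(800\,rn+11n)+(144\,rn+6n)+3n+2n\leq966\,rn.\qedhere
\]
\end{proof}

\section{Conclusion}

For connected equitable divisions, all the levels $k\leq n-1$ behave alike: each of them can be impossible. Counting cuts reveals a gradual transition. The worst-case cost is of order $n(n-k)$. It is linear in $n$ when $k$ stays at a bounded distance from $n$, and it has the same order as the cost of an exact division when $n-k$ is a fixed fraction of $n$.

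We have not determined the best constants, and two cases seem especially interesting. For $k=n-1$, is $C_X(n,n-1)$ equal to $2n+O(1)$? The bound $2n-3$ is not always attained, since Theorem~\ref{thm:connected} gives $C_{S^1}(3,2)\geq4$. For envy-freeness, the ratio $C_X(n,2)/n^2$ lies asymptotically between $1/4$ and $1$. Does it converge, and to which value?

\end{document}
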